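# ON ARBITRAGE-FREE SHOCKS IN DURATION-DISPERSION IMMUNIZATION

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask which random shocks from the classes used in duration-dispersion immunization are free of arbitrage. The model has a single additive shock $k$ to the forward rates on a bounded interval of maturities. We study the class in which $k-W'$ is nonincreasing, for a convex $C^1$ dispersion function $W$. The Fong-Vasicek class is the case of quadratic $W$. We give a necessary and sufficient condition for option-implied laws at finitely many maturities to come from an arbitrage-free shock in this class. When $W$ is $C^2$ and the level of the shock is unrestricted, we find the highest arbitrage-free price of every option on a payment stream with one change of sign, and of insurance against the shortfall of a long bond portfolio. For Fong-Vasicek shocks the extremal models are explicit. As the slope bound tends to zero, the price of the insurance is asymptotically a Euclidean, rather than linear, combination of the duration gap and $M^2$.

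**Keywords:** immunization, arbitrage, duration, $M^2$, log-convexity, bond options.

## 1. INTRODUCTION

An investor who holds bonds against a debt due at a fixed date is exposed to movements of interest rates. Redington (1952) and Fisher and Weil (1971) showed that matching durations protects against parallel shifts. The matched portfolio can then gain but cannot lose, so a market driven by such shifts offers arbitrage (Ingersoll, Skelton and Weil, 1978). Fong and Vasicek (1984), Nawalkha and Chambers (1996), Balbás and Ibáñez (1998) and Balbás, Ibáñez and López (2002) admitted wider classes of shocks and bounded the loss by a dispersion measure.

Kaluszka and Kondratiuk-Janyska (2004) unified these bounds. Their classes depend on a convex function $W$ and on a cap $a$ on the level of the shock, and the same $a$ weighs the duration gap in their strategy. They give the arbitrage in the classical theory as the reason for widening the class. This suggests a question which seems not to have been asked. Which random shocks in such a class are in fact free of arbitrage, and what option prices can they produce?

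Particular examples come from the drift correction of Ho and Lee (1986) and Heath, Jarrow and Morton (1992); see also Armerin, Björk and Astrup Jensen (2005). Kondratiuk-Janyska and Kałuszka (2006) derived immunization bounds within models of this kind. On the model-free side, Strassen (1965) and Davis and Hobson (2007) decide when marginal laws or option prices are consistent with a martingale. Acciaio, Beiglböck and Pammer (2021) bound caplet prices given options with two expiries. These model-free results place no restriction on the shape of the forward curve, whereas for us that restriction is the only assumption.

In section 3 we answer the first half of the question for the class $K_{conv}(W,a)$ of Kaluszka and Kondratiuk-Janyska, at finitely many maturities (theorem 1). In section 4 we compute exact upper prices for $C^2$ functions $W$ and $a=\infty$ (theorem 2). In section 5 we make them explicit for Fong-Vasicek shocks (theorem 3) and obtain an immunization strategy with no free weight on the duration gap (theorem 4). We do not treat repeated shocks, or classes defined by a general modulus of continuity.

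## 2. PRELIMINARY NOTATIONS

Fix a horizon $m$ with $0<m<T$ and a liability $L$ due at $m$. A shock is an integrable function $k:[0,T]\to\mathbb R$, added to the forward rates just after time 0. The time-$m$ value of a feasible portfolio $q$ is

$$V(q,k)=L\sum_t c(t,q)Z(t),\qquad Z(t)=\exp\int_t^m k(s)\,ds. \tag{1}$$

The finitely many weights $c(t,q)$ are nonnegative, sum to one and depend linearly on $q$. Put $D(q)=\sum_t t\,c(t,q)$ and $M^2=\sum_t(t-m)^2c(t,q)$.

Throughout, $W$ is convex and $C^1$ on $[0,T]$, with $W(m)=W'(m)=0$, and $0\le a\le\infty$. We use two classes of Kaluszka and Kondratiuk-Janyska (2004), measuring the level of a shock by $k(m)$:

$$K(W,a)=\Big\{k;\ \int_m^t(k(s)-k(m))\,ds\le W(t)\text{ for all }t,\ |k(m)|\le a\Big\}, \tag{2}$$

$$K_{conv}(W,a)=\{k;\ k-W'\text{ is nonincreasing},\ |k(m)|\le a\}. \tag{3}$$

The second is contained in the first and goes back to Montrucchio and Peccati (1991). For $W(t)=\lambda(t-m)^2/2$, $\lambda>0$, and $a=\infty$ it is the Fong-Vasicek class $K_{FV}$ of shocks with slope at most $\lambda$ (we do not require differentiability). Kaluszka and Kondratiuk-Janyska proved that

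$$\inf_{k\in K(W,a)}V(q,k)\ge L\exp\Big(-a|m-D(q)|-\sum_tW(t)c(t,q)\Big). \tag{4}$$

The two classes guarantee the same value to every feasible portfolio. Indeed, among the shocks in $K(W,a)$ with $k(m)=x$, the shock $x+W'$ minimizes every $Z(t)$, and it lies in $K_{conv}(W,a)$.

**Definition.** A random shock is **arbitrage-free** if $EZ(t)=1$ for all $t\in[0,T]$. Its **implied law** at maturity $s$ is the probability measure $B\mapsto E[Z(s);\,k(s)\in B]$.

Thus $E$ is the pricing expectation with the zero-coupon bond maturing at $m$ as numeraire. The implied law at $s$ is determined by the prices of calls on the shocked forward rate, settled at $s$. At $s=m$ it is simply the law of $k(m)$.

## 3. ARBITRAGE-FREE SHOCKS

For the larger class, the classical drift correction describes the possible laws of $k(m)$.

**Proposition 1.** *A random variable $\xi$ has the law of $k(m)$ for some arbitrage-free shock in $K(W,a)$ if and only if $|\xi|\le a$ almost surely and*

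$$Ee^{\xi(m-t)}\le e^{W(t)},\qquad 0\le t\le T. \tag{5}$$

**Proof.** By (2), $Z(t)\ge e^{k(m)(m-t)-W(t)}$, which gives necessity. Conversely, $\psi(t)=\ln Ee^{\xi(m-t)}$ is convex, continuous, and smooth on $(0,T)$. Since $\psi\le W$ with equality at $m$, we have $\psi'(m)=0$. The shock $k=\xi+\psi'$, with arbitrary values at the endpoints, has the required properties. □

So a dispersion function is an upper bound for a cumulant generating function. For the smaller class this construction may fail, because $\psi'-W'$ need not be monotone.

Let $0=s_0<s_1<\dots<s_n<s_{n+1}=T$, with $m$ among $s_1,\dots,s_n$. Let $\xi_1,\dots,\xi_n$ be real random variables, of which only the individual laws matter. Put

$$X_i=W'(s_i)-\xi_i,\qquad \nu_i(B)=e^{W(s_i)}E[e^{-s_iX_i};\,X_i\in B],\qquad \nu_0=\nu_{n+1}=0 .$$

For $0\le i\le n$, $y\in\mathbb R$ and $t\in[s_i,s_{i+1}]$ define

$$H_{i,y}(t)=e^{-yt}\Big(e^{W(t)}-\int_{(y,\infty)}e^{tx}\nu_i(dx)-\int_{(-\infty,y]}e^{tx}\nu_{i+1}(dx)\Big). \tag{6}$$

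**Theorem 1.** *There is an arbitrage-free shock in $K_{conv}(W,a)$ whose implied law at $s_i$ is the law of $\xi_i$ for $i=1,\dots,n$ if and only if the law prescribed at $m$ is concentrated on $[-a,a]$ and every $H_{i,y}$ is nonnegative and convex on $[s_i,s_{i+1}]$.*

**Proof.** Write $F=e^W$.

*Necessity.* Put $\kappa=W'-k$, which is nondecreasing, and $G(t)=Z(t)F(t)=\exp\int_m^t\kappa$. Let $G_i(t)=G(s_i)e^{\kappa(s_i)(t-s_i)}$. Then $EG(t)=F(t)$ and $E[G_i(t);\kappa(s_i)\in B]=\int_Be^{tx}\nu_i(dx)$. Hence $H_{i,y}(t)$ is the expectation of

$$e^{-yt}\big(G(t)-G_i(t)\mathbf 1_{\{\kappa(s_i)>y\}}-G_{i+1}(t)\mathbf 1_{\{\kappa(s_{i+1})\le y\}}\big),$$

where the terms with index $0$ or $n+1$ are omitted.

The two events are disjoint. On the first, this function is the product of $e^{-yt}G_i$ and $G/G_i-1$, both nonnegative, nondecreasing and convex on $[s_i,s_{i+1}]$. On the second, it is likewise a product of two nonnegative, nonincreasing convex functions. Elsewhere it is log-convex. It is therefore always nonnegative and convex, and so is its expectation.

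*Sufficiency.* In steps 1–4 we fix $i$ and write $[s,\bar s]=[s_i,s_{i+1}]$, $\nu=\nu_i$, $\bar\nu=\nu_{i+1}$, $H_y=H_{i,y}$ and $N_y(t)=e^{yt}H_y(t)$. At least one of $\nu,\bar\nu$ is nonzero. Nonnegativity of $N_y$ shows that $\int e^{tx}d\nu$ and $\int e^{tx}d\bar\nu$ are at most $F(t)$ on $[s,\bar s]$. So $H_y$ is continuous, and differentiable inside the interval. By the definition of the measures,

$$\lim_{y\to-\infty}N_y(s)=0\ \text{ if }\nu\ne0,\qquad \lim_{y\to\infty}N_y(\bar s)=0\ \text{ if }\bar\nu\neq0. \tag{7}$$

*Step 1. The minimizers are monotone.* Let $\tau(y)$ be the smallest minimizer of $H_y$. For interior $t$,

$$e^{yt}H_y'(t)=F'(t)-yF(t)-\int(x-y)_+e^{tx}d\nu+\int(y-x)_+e^{tx}d\bar\nu . \tag{8}$$

The right side is continuous in $y$, with right derivative $-N_y(t)\le0$. Thus $H_y'(t)<0$ implies $H_z'(t)<0$ for $z>y$. By convexity, $\tau$ is nondecreasing. Formula (8) also shows that $\tau(y)=\bar s$ for $y>W'(\bar s)$ if $\bar\nu=0$, and that $\tau(y)=s$ for $y<W'(s)$ if $\nu=0$.

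*Step 2. Two ordered measures.* Put

$$\Gamma(y)=\int_0^y\tau(x)\,dx,\qquad S(y)=e^{\Gamma(y)}\min H_y\ge0.$$

Let $\Delta$ be a right-continuous function with $d\Delta=\nu-\bar\nu$, and let $U_y(t)=H_y(t)-\Delta(y)$. The product rule, applied to (6) in the variable $y$, gives

$$U_z(t)-U_y(t)=-t\int_y^zH_x(t)\,dx .$$

Hence $U$ is jointly continuous, and $y\mapsto\min U_y$ is locally Lipschitz. Suppose $y$ is a point of differentiability of this minimum and is not an atom of $\nu+\bar\nu$. The nonnegative function $z\mapsto U_z(\tau(y))-\min U_z$ vanishes at $y$, so the derivative of the minimum there is $-\tau(y)\min H_y$. Consequently

$$dS=e^\Gamma\nu-e^\Gamma\bar\nu .$$

Both measures on the right are finite, since $\Gamma(x)\le\max(sx,\bar sx)$. Moreover, $S(y)\le N_y(s)$ for $y\le0$ and $S(y)\le N_y(\bar s)$ for $y\ge0$. By (7), $S(-\infty)=0$ if $\nu\ne0$, and $S(\infty)=0$ if $\bar\nu\ne0$.

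If both measures are nonzero, they therefore have equal masses, and $S\ge0$ is the difference of their distribution functions. The quantile coupling is then a finite measure $\Lambda$ on pairs $x_0\le x_1$, with marginals $e^\Gamma\nu$ and $e^\Gamma\bar\nu$, such that

$$\Lambda(x_0\le y<x_1)=S(y). \tag{9}$$

If $\bar\nu=0$, let $x_0$ have law $e^\Gamma\nu$ and put $x_1=\infty$. If $\nu=0$, let $x_1$ have law $e^\Gamma\bar\nu$ and put $x_0=-\infty$. Equation (9) holds in these cases too.

*Step 3. The paths.* To each pair attach the function

$$G(t)=\exp\max_{x_0\le x\le x_1}\big(tx-\Gamma(x)\big),\qquad s\le t\le\bar s .$$

By the end of step 1, the maximum can be restricted to a bounded range of $x$ even when an endpoint is infinite. So $\ln G$ is convex and Lipschitz. It is a primitive of a real nondecreasing function $\kappa$ with values between $x_0$ and $x_1$. We may take $\kappa(s)=x_0$ and $\kappa(\bar s)=x_1$ whenever these are finite.

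Since $s\le\tau\le\bar s$, we have $G(s)=e^{sx_0-\Gamma(x_0)}$ if $\nu\ne0$. Therefore

$$\int G(s)\mathbf 1_{\{\kappa(s)\in B\}}\,d\Lambda=\int_Be^{sx}d\nu=F(s)P(X_i\in B). \tag{10}$$

The analogous identity holds at $\bar s$ if $\bar\nu\ne0$.

*Step 4. We show that $\int G(t)\,d\Lambda=F(t)$.* Suppose first that $\tau(y-)\le t\le\tau(y+)$ for some $y$. By the continuity of $U$, both $\tau(y\pm)$ minimize $H_y$. By convexity, so does $t$.

The concave function $x\mapsto tx-\Gamma(x)$ is largest at $y$. So the maximum defining $G(t)$ is attained at $x_0$ if $x_0>y$, at $x_1$ if $x_1\le y$, and at $y$ otherwise. By (9),

$$\int G(t)\,d\Lambda=\int_{(y,\infty)}e^{tx}d\nu+\int_{(-\infty,y]}e^{tx}d\bar\nu+e^{ty}H_y(t)=F(t).$$

Suppose next that $t<\tau(y)$ for all $y$. Then $\nu\ne0$, the maximum is attained at $x_0$, and $\int G(t)\,d\Lambda=\int e^{tx}d\nu$. Also $H_y(t)\le H_y(s)$, so $0\le N_y(t)\le N_y(s)$ for $y\le0$. Letting $y\to-\infty$ and using (7), we get $\int e^{tx}d\nu=F(t)$. The remaining case, $t>\tau(y)$ for all $y$, is symmetric.

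*Step 5. Gluing.* On each interval we now have probability measures $Q_t=(G(t)/F(t))\Lambda$, carrying a nondecreasing path $\kappa$, such that

$$\frac{dQ_t}{dQ_r}=\exp\Big(\int_r^t\kappa+W(r)-W(t)\Big). \tag{11}$$

By (10), on both intervals adjacent to $s_i$ the value $\kappa(s_i)$ has the law of $X_i$ under $Q_{s_i}$. Join the two paths at $s_i$, making them conditionally independent given $\kappa(s_i)$ under $Q_{s_i}$. Define the other $Q_t$ by (11).

The joined path is nondecreasing. For $t$ in either interval, the density in (11) with $r=s_i$ depends only on the path in that interval, so the law of that path under $Q_t$ is unchanged. Repeating this gives probability measures satisfying (11) on all of $[0,T]$.

Finally take $k=W'-\kappa$ under $Q_m$. Then $dQ_t/dQ_m=Z(t)$. Hence $k$ is arbitrage-free, has the prescribed implied laws, and lies in $K_{conv}(W,a)$. □

Taking $n=1$ and differentiating (6) twice gives the following.

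**Corollary 1.** *Let $W$ be $C^2$. A random variable $\xi$ has the law of $k(m)$ for some arbitrage-free shock in $K_{conv}(W,a)$ if and only if it satisfies the conditions of proposition 1 and, for all real $y$ and $0<t<T$,*

$$E\big[(\xi-y)^2e^{\xi(m-t)};\ (\xi-y)(m-t)>0\big]\le e^{W(t)}\big(W''(t)+(W'(t)+y)^2\big). \tag{12}$$

**Example 1.** Let $W(t)=\lambda(t-m)^2/2$ and $a=\infty$. Taking $y=0$ and $t\downarrow0$ in (12) forces $E\xi_+^2e^{m\xi}<\infty$.

Now take a centred variable $\eta$, bounded below, with $Ee^{m\eta}<\infty$ and $E\eta^2e^{m\eta}=\infty$. Then $Ee^{\eta(m-t)}\le1+C(t-m)^2$ on $[0,T]$ for some $C$. Let $\xi$ equal $\eta$ with a positive probability not exceeding $\lambda/(2C)$, and zero otherwise. This $\xi$ satisfies (5) but not (12).

Thus option prices distinguish $K_{FV}$ from its extension $K(W,\infty)$, although the guaranteed values of feasible portfolios do not.

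## 4. UPPER PRICES

From now on $W$ is $C^2$ and $a=\infty$. Let $c=(c_t)$ be a finite stream of payments of either sign, expressed in time-$m$ values. The right to accept or refuse this stream after seeing the shock has the upper price

$$\Pi(c)=\sup E\Big(\sum_tc_tZ(t)\Big)_+ ,$$

where the supremum runs over all arbitrage-free shocks in $K_{conv}(W,\infty)$. In the same way, the upper price of insuring a feasible portfolio is

$$\Pi(q)=\sup E\,(L-V(q,k))_+ .$$

Let $\mathcal F$ consist of the constants $0$ and $1$, and of all continuous $f:[0,T]\to(0,1)$ for which $\ln f+W$ and $\ln(1-f)+W$ are both convex. This reverses the curvature condition of Dümbgen, Kolesnyk and Wilke (2017). The reduction of prices to partial expectations in the next lemma is the lift zonoid device; compare Tehranchi (2020).

**Lemma 1.** *(i) $\mathcal F$ is the set of functions $t\mapsto E[Z(t);B]$, taken over all arbitrage-free shocks in $K_{conv}(W,\infty)$ and all events $B$.*

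*(ii) A function $f$ with values in $(0,1)$ belongs to $\mathcal F$ if and only if it has a Lipschitz derivative and, almost everywhere,*

$$\frac{f'^2}{f}-W''f\ \le\ f''\ \le\ W''(1-f)-\frac{f'^2}{1-f}. \tag{13}$$

*In that case*

$$f'^2\le W''f(1-f),\qquad |f''|\le W''. \tag{14}$$

*(iii) $\mathcal F$ is convex and compact in $C^1$, and $\Pi(c)=\max_{f\in\mathcal F}\sum_tc_tf(t)$.*

**Proof.** Let $f(t)=E[Z(t);B]$ with $0<P(B)<1$. By Hölder's inequality, mixtures of log-convex functions are log-convex. So $fe^W$ and $(1-f)e^W$ are log-convex, and they are continuous because they are convex with a continuous sum.

Conversely, given a nontrivial $f\in\mathcal F$, consider the two-state shock

$$k=-\frac{f'}{f}\ \text{ with probability } f(m),\qquad k=\frac{f'}{1-f}\ \text{ with probability }1-f(m). \tag{15}$$

It is arbitrage-free, lies in $K_{conv}(W,\infty)$, and produces $f$. The derivative $f'$ exists and is Lipschitz, because the second derivatives of $fe^W$ and $(1-f)e^W$ are nonnegative measures with a bounded sum. The two convexity conditions then read (13), and (14) follows.

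The set $\mathcal F$ is convex since sums of log-convex functions are log-convex. It is closed, because a continuous limit of log-convex functions which vanishes at one point vanishes identically. Compactness follows from (14) and the Arzelà-Ascoli theorem. The formula for $\Pi$ follows from $EY_+=\max_BE[Y;B]$. □

The first inequality in (14) is a form of Cantelli's inequality. For $0<p<1$ define

$$I(t,p)=\max\{f'(t);\ f\in\mathcal F,\ f(t)=p\}.$$

We call the solutions of $\ell'=I(t,\ell)$ **extremal curves**.

To price the insurance we need one more construction. Consider the functions $\gamma(t)=pe^{x(m-t)-W(t)}$ with $p>0$ and $x\in\mathbb R$ such that $\gamma<1$ on $[0,T]$. Let $\ell_s^+$ be the extremal curve through $(s,\gamma(s))$. Let $\ell_s^-$ be the curve of the form $1-\ell$, with $\ell$ extremal, through the same point. Put

$$\hat\gamma=\max_{0\le s\le T}\min(\ell^+_s,\ell^-_s).$$

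**Theorem 2.** *Let $W$ be $C^2$ and $a=\infty$.*

*(i) Exactly one extremal curve passes through each point of $[0,T]\times(0,1)$. It is defined on all of $[0,T]$, is nondecreasing and belongs to $\mathcal F$.*

*(ii) If, for some $s\in[0,T]$, we have $c_t\le0$ for $t<s$ and $c_t\ge0$ for $t>s$, then*

$$\Pi(c)=\sup_{\ell\ \text{extremal}}\ \sum_tc_t\ell(t). \tag{16}$$

*(iii) For every feasible portfolio $q$,*

$$\Pi(q)=L\sup_\gamma\Big(\gamma(m)-\sum_tc(t,q)\hat\gamma(t)\Big). \tag{17}$$

**Proof.** (i) Constants belong to $\mathcal F$, so $I\ge0$. By lemma 1, $I$ is bounded and concave in $p$. Hence it is locally Lipschitz in $p$, uniformly in $t$.

If $f$ attains $I(t,p)$, then $I(t',f(t'))\ge f'(t')$. By (14), both $f(t')-p$ and $f'(t')-I(t,p)$ are $O(|t'-t|)$, uniformly in $f$. So $I$ is locally Lipschitz in both variables, and solutions exist locally and are unique.

Every nontrivial $f\in\mathcal F$ satisfies $f'\le I(t,f)$. The comparison principle gives, wherever $\ell$ is defined,

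$$f(s)\le\ell(s)\Rightarrow f\le\ell\text{ on }[s,T],\qquad f(s)\ge\ell(s)\Rightarrow f\ge\ell\text{ on }[0,s]. \tag{18}$$

The derivative $\ell'$ is locally Lipschitz. Let $t$ be an interior point at which $\ell''$ exists, and let $f$ attain $I(t,\ell(t))$. Then $f$ is tangent to $\ell$ at $t$. To the right of $t$, (18) shows that $\ln\ell+W$ lies above the convex function $\ln f+W$, and hence above their common tangent. Thus $(\ln\ell+W)''(t)\ge0$. The same argument to the left of $t$ gives $(\ln(1-\ell)+W)''(t)\ge0$.

Both functions are therefore convex on the maximal interval of existence, and so bounded below. Hence $\ell$ stays away from $0$ and $1$, extends to $[0,T]$, and lies in $\mathcal F$.

(ii) Given a nontrivial $f\in\mathcal F$, let $\ell$ be the extremal curve through $(s,f(s))$. By (18), $c_tf(t)\le c_t\ell(t)$ for every $t$. The two trivial functions are limits of nontrivial constants, so lemma 1 gives (16).

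(iii) We claim that $\hat\gamma$ is the smallest element of $\mathcal F$ above $\gamma$. It is continuous, and $\gamma\le\hat\gamma\le\max\gamma<1$. If $f\in\mathcal F$ and $f\ge\gamma$, then (18), applied to $f$ and to $1-f$, gives $f\ge\hat\gamma$.

It remains to show that $\hat\gamma\in\mathcal F$. A continuous function is convex if, near each interior point, it has a convex minorant touching it at that point. We verify this for $\ln\hat\gamma+W$ and $\ln(1-\hat\gamma)+W$ at $t\in(0,T)$.

Suppose $\hat\gamma(t)>\gamma(t)$. As $\gamma$ is log-concave, we have $\gamma\le\gamma(t)$ on $[0,t]$ or on $[t,T]$. In the first case there is $\delta>0$ such that, near $t$, only $s\ge t+\delta$ can contribute to the maximum defining $\hat\gamma$. So $\hat\gamma=\max_{s\ge t+\delta}\ell_s^+$ near $t$. This is a single extremal curve, because these curves do not cross. In the second case $\hat\gamma$ coincides near $t$ with a single curve $1-\ell$. Either way both functions are convex near $t$.

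Suppose $\hat\gamma(t)=\gamma(t)$. For $s\ge t$ we have $\ell_s^+(t)\le\ell_t^+(t)$, and hence $\gamma(s)\le\ell_t^+(s)$. Likewise $\gamma(s)\le\ell_t^-(s)$ for $s\le t$. So $\gamma'(t)$ lies between the slopes of $\ell_t^-$ and $\ell_t^+$ at $t$, and some convex combination $f\in\mathcal F$ of these two curves is tangent to $\gamma$ at $t$.

Since $\ln\gamma+W$ is affine, $f\ge\gamma$. Therefore $\gamma\le\hat\gamma\le f$, with equality at $t$. The required minorants are $\ln\gamma+W$ and $\ln(1-f)+W$. This proves the claim.

By lemma 1, $\Pi(q)=L\max_{\mathcal F}\big(f(m)-\sum_tc(t,q)f(t)\big)$, and trivial $f$ may be ignored because all constants give zero. Taking $f=\hat\gamma$ gives "$\ge$" in (17). For the converse, given $f$, take the $\gamma$ tangent to it at $m$. Then $\gamma(m)=f(m)$ and $\hat\gamma\le f$. □

Part (ii) covers options on zero-coupon and coupon bonds, caplets and swaptions, all exercised just after the shock. The opposite sign pattern follows from $\Pi(-c)=\Pi(c)-\sum_tc_t$. As in the formula of Jamshidian (1989), one scalar parameter suffices, although here the supremum is over all models.

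## 5. FONG-VASICEK SHOCKS

Let $W(t)=\lambda(t-m)^2/2$, so that the class is $K_{FV}$.

**Theorem 3.** *With $u=\sqrt\lambda\,(t-z)$, the extremal curves for $K_{FV}$ are*

$$\ell_{z,r}(t)=\begin{cases}\dfrac1{1+r^2}\,e^{ru-u^2/2},& t\le z,\\[2mm] 1-\dfrac{r^2}{1+r^2}\,e^{-u/r-u^2/2},& t\ge z,\end{cases} \tag{19}$$

*where either $0<z<T$ and $r=1$, or $z=T$ and $r\ge1$, or $z=0$ and $0<r\le1$.*

**Proof.** By rescaling time we may take $\lambda=1$. Put $h(v)=(1+v^2)e^{-v^2/2}$. This function increases on $[0,1]$ and decreases on $[1,\infty)$.

If $0<f<1$ and $\ln f+W$ is affine, the first inequality in (13) is an equality. The second then reduces to the first inequality in (14), which reads

$$f\,\big(1+(f'/f)^2\big)\le1. \tag{20}$$

The left branch of (19) occurs only for $r\ge1$. On it, $\ell\le1/2$ and the left side of (20) equals $h(r+|u|)/h(r)\le1$. The right branch is symmetric, with $1-\ell$ and $1/r$ in place of $\ell$ and $r$. The branches have the same value and slope at $z$. So $\ell=\ell_{z,r}\in\mathcal F$, and (20) is an equality at $z$.

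Suppose that $f\in\mathcal F$ has $f(t)=\ell(t)$ and $f'(t)>\ell'(t)$ at some $t\le z$. On $[t,z]$ the function $\ln(f/\ell)$ is convex and starts from zero with positive slope. At $z$ we get $f\ge\ell$ and $f'/f>\ell'/\ell>0$, which contradicts (20). For $t\ge z$ apply the same argument backwards to $1-f$ and $1-\ell$. Hence $\ell'=I(t,\ell)$.

The listed parameters form a continuous path, along which $\ell_{z,r}(t)$ runs from $0$ to $1$ for each fixed $t$. By uniqueness there are no other extremal curves. □

**Example 2.** Let $t_1<t_2$ and $\delta=\sqrt\lambda\,(t_2-t_1)$. For the at-the-money option,

$$\sup E\,(Z(t_2)-Z(t_1))_+=1-\exp\Big(-\frac\delta2-\frac{\delta^2}8\Big).$$

Indeed, every curve (19) satisfies $d\ell/du\le\frac12(1+|u|)e^{-|u|-u^2/2}$, with equality when $r=1$. This bound is even and decreasing in $|u|$, so the best choice is $r=1$ and $z=(t_1+t_2)/2$.

The Gaussian shock $\xi+\lambda(t-m)$, with $\xi\sim N(0,\lambda)$, gives the price $2\Phi(\delta/2)-1$. The ratio of the two prices tends to $\sqrt{\pi/2}$ as $\delta\to0$.

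**Example 3.** For $1<x<1+m\sqrt\lambda$, the largest possible price of a digital option on the level of the shock is

$$\max P\big(k(m)\ge x\sqrt\lambda\big)=\tfrac12e^{(1-x^2)/2}.$$

The upper bound is (12) with $t=m-(x-1)/\sqrt\lambda$ and $y=(x-2)\sqrt\lambda$. It is attained by the shock (15) with $f=1-\ell_{t,1}$. The Chernoff bound from (5) gives only $e^{-x^2/2}$.

We return to immunization. For $a=\infty$ the bound (4) is void unless $D(q)=m$. The price of insurance, however, is controlled for every portfolio.

**Theorem 4.** *For the class $K_{FV}$ and every feasible portfolio $q$,*

$$\Pi(q)\le L\Big(\frac{\sqrt\lambda}2\,|m-D(q)|+\frac\lambda2M^2\Big). \tag{21}$$

*Moreover, with $\varepsilon=\sqrt\lambda\,\max(m,T-m)$,*

$$(1-\varepsilon)R(q)\le\Pi(q)\le(1+\varepsilon)R(q),\qquad R(q)=\frac L2\sqrt{\lambda(m-D(q))^2+(\lambda M^2)^2}. \tag{22}$$

**Proof.** Take $L=1$ and use the variable $u=\sqrt\lambda(t-m)$, so that $|u|\le\varepsilon$ and $W''=1$. Write $c_u$ for the weights, and put $d=\sum c_uu$ and $v=\sum c_uu^2$. Then $R=\frac12\sqrt{d^2+v^2}\ge v/2$, and

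$$\Pi(q)=\max_{f\in\mathcal F}\sum c_u\,(f(0)-f(u)).$$

By (14), $|f'|\le1/2$ and $|f''|\le1$. This gives (21).

For the upper bound in (22), let $f$ be nontrivial and put $\rho=f'^2/(f(1-f))\in[0,1]$. Where $f''\le0$, inequality (13) gives $|f''|\le f-\rho(1-f)$, and so

$$f''^2+4f'^2\le\big(f+\rho(1-f)\big)^2\le1 .$$

Where $f''\ge0$, apply this to $1-f$. It follows that $\phi=\arcsin(2f')$ is 2-Lipschitz. (Differentiate $\arcsin(2\beta f')$ and let $\beta\uparrow1$.) Hence $|f'(u)-f'(0)|\le|u|\cos\phi(0)+u^2$, and

$$f(0)-f(u)\le-\frac u2\sin\phi(0)+\frac{u^2}2\cos\phi(0)+\frac{|u|^3}3 .$$

Summing and using the Cauchy-Schwarz inequality, we get $\Pi(q)\le R+\varepsilon v/3\le(1+\varepsilon)R$.

For the lower bound we may assume $\varepsilon<1$. Put $\theta=e^{-\varepsilon/2}$ and, for $|r|\le1$,

$$f(u)=\theta\,e^{-(u-r)^2/2}/h(r),$$

with $h$ as in the proof of theorem 3. The function $h$ is even, increases on $[0,1]$, and satisfies $(\ln h)'\le1/2$ on $[0,\infty)$. Hence $h(u-r)\le e^{|u|/2}h(r)$. Thus (20) holds, $f\le\theta<1$, and $f\in\mathcal F$.

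Since $\max_w|w^3-3w|e^{-w^2/2}<3/2$, we have $|f'''|\le3\theta/2$. Taylor's formula gives

$$\Pi(q)\ge\frac\theta2\Big(-\frac{2r}{1+r^2}\,d+\frac{1-r^2}{1+r^2}\,v\Big)-\frac{\theta\varepsilon v}4 .$$

As $r$ runs over $[-1,1]$, the pair of coefficients of $d$ and $v$ runs over the upper unit semicircle. The best $r$ yields $\Pi(q)\ge\theta(1-\varepsilon/2)R\ge(1-\varepsilon)R$. □

The right side of (21) is $L$ times the criterion of Kaluszka and Kondratiuk-Janyska, with $a=\sqrt\lambda/2$. So when risk is measured by the price of insurance, absence of arbitrage determines the weight of the duration gap. Letting $\lambda\to0$ in (22), once with $D(q)\ne m$ and once with $D(q)=m$, shows that neither constant $1/2$ in (21) can be lowered. Formula (22) suggests the following strategy.

**P:** choose a feasible portfolio with the least value of $(m-D(q))^2+\lambda(M^2)^2$.

This is a convex quadratic programme. If $\varepsilon<1$, then in any bond market the upper price of insuring its solution is at most $(1+\varepsilon)/(1-\varepsilon)$ times the least possible one.

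## REFERENCES

- Acciaio B., Beiglböck M., Pammer G. (2021), *Weak Transport for Non-Convex Costs and Model-Independence in a Fixed-Income Market*, "Mathematical Finance", 31.
- Armerin F., Björk T., Astrup Jensen B. (2005), *Term Structure Models with Parallel and Proportional Shifts*, Working Paper 2005-5, Copenhagen Business School.
- Balbás A., Ibáñez A. (1998), *When Can You Immunize a Bond Portfolio?*, "Journal of Banking and Finance", 22.
- Balbás A., Ibáñez A., López S. (2002), *Dispersion Measures as Immunization Risk Measures*, "Journal of Banking and Finance", 26.
- Davis M.H.A., Hobson D.G. (2007), *The Range of Traded Option Prices*, "Mathematical Finance", 17.
- Dümbgen L., Kolesnyk P., Wilke R.A. (2017), *Bi-Log-Concave Distribution Functions*, "Journal of Statistical Planning and Inference", 184.
- Fisher L., Weil R.L. (1971), *Coping with the Risk of Interest-Rate Fluctuations: Returns to Bondholders from Naive and Optimal Strategies*, "Journal of Business", 44.
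- Fong H.G., Vasicek O.A. (1984), *A Risk Minimizing Strategy for Portfolio Immunization*, "Journal of Finance", 39.
- Heath D., Jarrow R., Morton A. (1992), *Bond Pricing and the Term Structure of Interest Rates: A New Methodology for Contingent Claims Valuation*, "Econometrica", 60.
- Ho T.S.Y., Lee S.-B. (1986), *Term Structure Movements and Pricing Interest Rate Contingent Claims*, "Journal of Finance", 41.
- Ingersoll J.E., Skelton J., Weil R.L. (1978), *Duration Forty Years Later*, "Journal of Financial and Quantitative Analysis", 13.
- Jamshidian F. (1989), *An Exact Bond Option Formula*, "Journal of Finance", 44.
- Kaluszka M., Kondratiuk-Janyska A. (2004), *On Duration-Dispersion Strategies for Portfolio Immunization*, "Acta Universitatis Lodziensis. Folia Oeconomica", 177.
- Kondratiuk-Janyska A., Kałuszka M. (2006), *Generalized Duration Measures in a Risk Immunization Setting. Implementation of the Heath-Jarrow-Morton Model*, "Applicationes Mathematicae", 33.
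- Montrucchio L., Peccati L. (1991), *A Note on Shiu-Fisher-Weil Immunization Theorem*, "Insurance: Mathematics and Economics", 10.
- Nawalkha S.K., Chambers D.R. (1996), *An Improved Immunization Strategy: M-Absolute*, "Financial Analysts Journal", 52.
- Redington F.M. (1952), *Review of the Principles of Life-Office Valuations*, "Journal of the Institute of Actuaries", 78.
- Strassen V. (1965), *The Existence of Probability Measures with Given Marginals*, "Annals of Mathematical Statistics", 36.
- Tehranchi M.R. (2020), *A Black-Scholes Inequality: Applications and Generalisations*, "Finance and Stochastics", 24.
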